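# A Short Proof of the Dynamic Regret Bound for Online Distributionally Robust Optimization with Data Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the high-probability dynamic regret bound of Wang and Stellato for Wasserstein distributionally robust optimization (DRO) on clustered data streams. The existing proof relies on concentration of empirical measures in Wasserstein distance. We show that the regret is controlled by finitely many scalar sample means, so that a Chernoff bound suffices. The argument covers every Wasserstein order and every ground norm. It also improves the rate exponent from $\min(p/d,1/2)$ to $1/2$, and gives the best possible coefficient for the clustering discrepancy.

## 1 Introduction

Wasserstein DRO protects a decision against all distributions close to the observed data. When the data arrive as a stream, the optimization problem grows with every observation. Wang and Stellato (2025), cited below as [WS], keep its size bounded by replacing the data with $K$ weighted cluster means. Their main theorem, the dynamic regret bound [WS, Theorem 4.3], measures the price of this compression. For large $T$, with probability at least $\prod_{t=1}^T(1-\beta_t)^4$,

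$$
R(T,K)\le O\Big(\big(\log(\beta_T^{-1})/T\big)^{\min(p/d,1/2)}\Big)+O\big(W_1(\mathbf P,\mathbf P^K_\star)\big)+\delta. \tag{1}
$$

Here $R(T,K)$ is the average regret, $p$ is the Wasserstein order, $\delta$ is the solver tolerance, and the levels $\beta_t\in(0,1)$ are summable. The data have law $\mathbf P$ on $\mathbf R^d$, and $\mathbf P^K_\star$ is its clustered version.

The proof in [WS] compares the empirical distribution with $\mathbf P$. This requires the theorem of Fournier and Guillin (2015) and introduces a dimension-dependent rate. We compare the empirical distribution directly with $\mathbf P^K_\star$, which has only $K$ atoms. An optimal rule for transporting $\mathbf P$ to these atoms can be applied unchanged to the sample. Its cost, and the mass it delivers to each atom, are then ordinary sample means.

### 1.1 Our contributions

- *An elementary proof:* We derive (1) from two explicit couplings and one scalar tail bound. From optimal transport we use only the existence of optimal couplings and the triangle inequality.
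- *A sharper bound:* The same proof gives the exponent $1/2$ for every nonincreasing radius schedule. The discrepancy term is $2LW_1(\mathbf P,\mathbf P^K_\star)$, where $L$ is the Lipschitz constant of the loss, and the factor $2$ is optimal.

Our subject is (1). We do not revisit the other results of [WS], such as their smoothness-based certificates and subgradient routines.

### 1.2 Related work

**Online DRO.** Aigner et al. (2023) bound dynamic regret over a finite scenario set. Chen et al. (2026) analyze a first-order method on uncompressed Wasserstein balls, again through Wasserstein concentration. The only earlier proof of (1) known to us is that of [WS]. It combines static bounds, partly taken from Wang et al. (2022), with a telescoping regret decomposition and a convergence rate for the clusters. Even if only the Kantorovich–Rubinstein part of the static bounds is kept, it needs Wasserstein concentration for $\mathbf P$ and for its conditional law on each cluster. Our proof uses no Wasserstein concentration, no duality, and no telescoping of optimal values.

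**Stability of ambiguity sets.** Bounding suboptimality by a uniform difference of objectives is standard in scenario reduction (Dupačová et al., 2003). Pichler and Xu (2022) control the Hausdorff distance between Kantorovich balls by their centers and radii, which is essentially the case $p=1$ of Lemma 1. For $p>1$, Chen et al. (2026) bound the effect of moving the center by a multiple of $W_p$, using duality. The proof of [WS, Lemma 4.1] handles a change of radius by shortening displacements along segments. We borrow that idea and observe that it also handles a change of center, at a cost measured in $W_1$.

**Semi-discrete transport.** Transport costs to a finitely supported measure are known to be estimable at the parametric rate (Forrow et al., 2019; del Barrio et al., 2022; Hundrieser et al., 2022). We need only the easy, upper half of this phenomenon, which we prove directly. Moving mass to fixed atoms and then correcting the weights is also a familiar device; see Canas and Rosasco (2012) and Figueiredo et al. (2026).

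### 1.3 Notation

Fix a norm $\|\cdot\|$ on $\mathbf R^d$ and an order $p\in[1,\infty]$. The distance $W_p(\mathbf Q_1,\mathbf Q_2)$ is the infimum of the $L^p$ norm of $\|u_1-u_2\|$ over all couplings of $u_1\sim\mathbf Q_1$ and $u_2\sim\mathbf Q_2$. The infimum is attained, and $W_p$ satisfies the triangle inequality (Givens and Shortt, 1984). We write $\delta_u$ for the point mass at $u$, $e_i$ for the $i$th coordinate vector, and $(a)_+=\max(a,0)$.

## 2 The streaming problem

Let $S\subseteq\mathbf R^d$ be closed and convex, and let $\hat u^1,\hat u^2,\dots$ be i.i.d. with law $\mathbf P$ on $S$. At time $t\ge0$ the first $n_t=n_0+t$ points are known, where $n_0\ge1$. Their empirical distribution is $\hat{\mathbf P}_t$. A decision $x\in\mathcal X$ incurs a real-valued loss $f(u,x)$. We keep two of the hypotheses of [WS], their Assumptions 2.1 and 2.4.

**Assumption 1.** For every $x\in\mathcal X$, the function $f(\cdot,x)$ is $L$-Lipschitz on $S$.

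**Assumption 2.** For some $\alpha>1$, $\mathbf E_{\mathbf P}[\exp(\|u\|^\alpha)]<\infty$.

For a finitely supported distribution $\mathbf P'$ on $S$ and a radius $\varepsilon\ge0$, let

$$
F(x;\mathbf P',\varepsilon)=\sup\{\mathbf E_{\mathbf Q}[f(u,x)] : \mathbf Q(S)=1,\ W_p(\mathbf P',\mathbf Q)\le\varepsilon\}.
$$

Given radii $\varepsilon_t\ge0$ and the clustered distributions $\hat{\mathbf P}^K_t$ of Section 3, the full and compressed objectives are

$$
F_t(x)=F(x;\hat{\mathbf P}_t,\varepsilon_t),\qquad F^K_t(x)=F(x;\hat{\mathbf P}^K_t,\varepsilon_t).
$$

The online decision $x^K_t$ minimizes $F^K_t$ to within $\delta$. Its dynamic regret is

$$
R(T,K)=\frac1T\sum_{t=0}^{T-1}\Big(F_{t+1}(x^K_t)-\inf_{x\in\mathcal X}F_{t+1}(x)\Big).
$$

## 3 Clustering requirements

At time $t$, the algorithm uses the information available so far to divide the data into at most $K$ clusters. If cluster $k$ has mean $\bar u^k_t$ and contains a fraction $\theta^k_t$ of the data, then $\hat{\mathbf P}^K_t=\sum_k\theta^k_t\delta_{\bar u^k_t}$. Empty clusters are omitted.

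**Assumption 3.** At a finite time $\tau$, the algorithm fixes a measurable partition of $S$ into at most $K$ cells $S^k$ of positive probability. For all $t\ge\tau$, cluster $k$ consists of the observed points in $S^k$.

This follows from [WS, Assumption 3.1] once the cell boundaries, which have probability zero, are assigned to cells. We may assume that there are exactly $K$ cells. Set

$$
\theta^k_\star=\mathbf P(S^k),\qquad m_k=\mathbf E_{\mathbf P}[u\mid u\in S^k],\qquad \mathbf P^K_\star=\sum_{k=1}^K\theta^k_\star\delta_{m_k},\qquad \Delta=W_1(\mathbf P,\mathbf P^K_\star).
$$

The analysis in [WS] treats the partition and the initial rounds as fixed. We make this explicit by conditioning on the history up to time $\tau$. The later observations remain i.i.d. with law $\mathbf P$. Appendix A ends by removing this conditioning from (1).

## 4 Regret analysis

We state three lemmas and then the regret bound. All proofs are in Appendix A. The first lemma compares two robust objectives.

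**Lemma 1 (Change of center and radius).** *For finitely supported $\mathbf P_1,\mathbf P_2$ on $S$, radii $\varepsilon_1,\varepsilon_2\ge0$, and $x\in\mathcal X$,*

$$
F(x;\mathbf P_1,\varepsilon_1)-F(x;\mathbf P_2,\varepsilon_2)\le LW_1(\mathbf P_1,\mathbf P_2)+L(\varepsilon_1-\varepsilon_2)_+ .
$$

The regret in round $t$ is therefore governed by $W_1(\hat{\mathbf P}_{t+1},\hat{\mathbf P}^K_t)$. The key step is a deterministic bound on this distance by scalar averages.

**Lemma 2 (Reduction to sample means).** *Let $N=1+K(d+2)$. There are functions $h_1,\dots,h_N:S\to\mathbf R$, determined by $\mathbf P$, the norm and the partition, such that $\mathbf E_{\mathbf P}[h_j]=0$ and, for all $t\ge\tau$,*

$$
W_1(\hat{\mathbf P}_{t+1},\hat{\mathbf P}^K_t)\le\Delta+Z_{t+1}+Z_t,\qquad\text{where } Z_t=\sum_{j=1}^N\big|\mathbf E_{\hat{\mathbf P}_t}[h_j]\big|.
$$

*Moreover, $|h_j(u)|\le A(1+\|u\|)$, where $A$ depends only on $\mathbf P$, the norm and $\max_k\|m_k\|$.*

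It remains to sum a sample mean over time. This is a routine use of the Chernoff method and Jensen's inequality.

**Lemma 3 (Running means).** *Suppose $\mathbf E_{\mathbf P}[h]=0$ and $|h(u)|\le A(1+\|u\|)$. Let $Y_s=h(u^1)+\dots+h(u^s)$, with $u^i$ i.i.d. from $\mathbf P$. There is a constant $C_0$, depending only on $A$, $\mathbf P$ and the norm, such that for $0<\ell\le T$, with probability at least $1-2e^{-\ell}$,*

$$
\sum_{s=1}^T\frac{|Y_s|}{s}\le C_0\sqrt{\ell T}.
$$

Together, the lemmas give a bound for arbitrary radii. Write $V_T=\sum_{t=0}^{T-1}|\varepsilon_{t+1}-\varepsilon_t|$.

**Theorem 1 (Dynamic regret).** *Under Assumptions 1–3, there are finite $C$ and $T_0$ such that, for each $T\ge T_0$ and $\ell\in[1,T]$, with probability at least $1-2Ne^{-\ell}$,*

$$
R(T,K)\le CL\sqrt{\frac{\ell}{T}}+\frac{LV_T}{T}+2LW_1(\mathbf P,\mathbf P^K_\star)+\delta. \tag{2}
$$

*The constant $C$ depends only on $\mathbf P$, $d$, the norm and the partition. The threshold $T_0$ depends also on the history up to time $\tau$.*

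For the shrinking radii of [WS, Assumption 4.1], we recover their theorem.

**Corollary 1 ([WS, Theorem 4.3]).** *Let the radii be shrinking and the levels $\beta_t\in(0,1)$ summable. For all sufficiently large $T$, the bound (1) holds with probability at least $\prod_{t=1}^T(1-\beta_t)^4$, and its discrepancy term can be taken to be $2LW_1(\mathbf P,\mathbf P^K_\star)$.*

Unlike [WS], we do not need the ambiguity sets to contain $\mathbf P$ with high probability. The following example, which is not used in the proofs, shows that the coefficient $2L$ cannot be lowered.

**Example 1.** Let $\mathbf P$ be uniform on $S=[-1,1]$, with $K=1$, $\delta=0$, $\varepsilon_t\downarrow0$ and $\mathcal X=\{0,1\}$. For $\eta\in(0,1)$, take

$$
f(u,x)=(2x-1)|u|-\eta x=\max_{\pm}\{\pm xu-(1-x)|u|-\eta x\}.
$$

This loss has the piecewise concave form required in [WS], with $L=1$ and $\Delta=1/2$. By Lemma 1 and the law of large numbers, $F^K_t(x)\to-\eta x$ and $F_t(x)\to(1-\eta)x-1/2$ almost surely. Hence $x^K_t=1$ eventually, and $R(T,K)\to1-\eta=(1-\eta)\,2L\Delta$.

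## 5 Conclusions

Once the partition is fixed, the regret of compressed DRO is controlled by the clustering discrepancy and $1+K(d+2)$ scalar sample means. This gives an elementary proof of the bound of Wang and Stellato. It also shows that the dimension affects the constant in the bound but need not affect its exponent.

## References

K.-M. Aigner, A. Bärmann, K. Braun, F. Liers, S. Pokutta, O. Schneider, K. Sharma and S. Tschuppik (2023). Data-driven distributionally robust optimization over time. arXiv:2304.05377.

G. Canas and L. Rosasco (2012). Learning probability measures with respect to optimal transport metrics. arXiv:1209.1077.

G. Chen, S. Fattahi and S. Shafiee (2026). Wasserstein distributionally robust online learning. arXiv:2602.20403.

E. del Barrio, A. González-Sanz and J.-M. Loubes (2022). Central limit theorems for semidiscrete Wasserstein distances. arXiv:2202.06380.

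J. Dupačová, N. Gröwe-Kuska and W. Römisch (2003). Scenario reduction in stochastic programming. *Mathematical Programming* 95, 493–511.

E. Figueiredo, S. Adams and L. Laurenti (2026). Efficient distribution learning with error bounds in Wasserstein distance. arXiv:2602.08063.

A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger and J. Weed (2019). Statistical optimal transport via factored couplings. *AISTATS*. arXiv:1806.07348.

N. Fournier and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields* 162, 707–738.

C. R. Givens and R. M. Shortt (1984). A class of Wasserstein metrics for probability distributions. *Michigan Mathematical Journal* 31, 231–240.

S. Hundrieser, T. Staudt and A. Munk (2022). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

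A. Pichler and H. Xu (2022). Quantitative stability analysis for minimax distributionally robust risk optimization. *Mathematical Programming* 191, 47–77.

I. Wang, C. Becker, B. Van Parys and B. Stellato (2022). Mean robust optimization. arXiv:2207.10820.

[WS] I. Wang and B. Stellato (2025). Fast online distributionally robust optimization via data compression. arXiv:2504.08097. Numbering follows the version dated August 18, 2026.

## Appendix A Proofs of the results in Section 4

**Proof of Lemma 1.** Let $\mathbf Q$ be a distribution on $S$ with $W_p(\mathbf P_1,\mathbf Q)\le\varepsilon_1$. Draw $u_1\sim\mathbf P_1$. Given $u_1$, draw $v$ from a $W_p$-optimal coupling with $\mathbf Q$, and $u_2$ from a $W_1$-optimal coupling with $\mathbf P_2$. Put $\rho=\varepsilon_2/\varepsilon_1$ if $\varepsilon_2<\varepsilon_1$, and $\rho=1$ otherwise.

Move from $u_2$ straight toward $v$ for a distance $\rho\|v-u_1\|$, stopping early if $v$ is reached. Call the endpoint $v'$. By convexity, $v'\in S$. Since $\|v'-u_2\|\le\rho\|v-u_1\|$, the law of $v'$ is within $\rho\varepsilon_1\le\varepsilon_2$ of $\mathbf P_2$ in $W_p$. Also,

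$$
\|v-v'\|=\big(\|v-u_2\|-\rho\|v-u_1\|\big)_+\le\|u_1-u_2\|+(1-\rho)\|v-u_1\|.
$$

We have $\mathbf E\|v-u_1\|\le\varepsilon_1$ and $(1-\rho)\varepsilon_1=(\varepsilon_1-\varepsilon_2)_+$. Therefore

$$
\mathbf E[f(v,x)]\le\mathbf E[f(v',x)]+L\,\mathbf E\|v-v'\|\le F(x;\mathbf P_2,\varepsilon_2)+LW_1(\mathbf P_1,\mathbf P_2)+L(\varepsilon_1-\varepsilon_2)_+ .
$$

Take the supremum over $\mathbf Q$. ∎

**Proof of Lemma 2.** Let $B=2\max_k\|m_k\|$. A distribution with weights $q_k$ on the atoms $m_k$ can be transported to $\mathbf P^K_\star$ at cost at most $B\sum_k|q_k-\theta^k_\star|$, by moving only the surplus mass. We call this *rebalancing*.

Fix a $W_1$-optimal coupling of $\mathbf P$ and $\mathbf P^K_\star$. Let $w_k(u)$ be the conditional probability that it sends $u$ to $m_k$, chosen so that $(w_k(u))_k$ is a probability vector at every $u\in S$. Set $c(u)=\sum_kw_k(u)\|u-m_k\|$. Then $\mathbf E_{\mathbf P}[w_k]=\theta^k_\star$ and $\mathbf E_{\mathbf P}[c]=\Delta$. Moving each data point by this rule and then rebalancing gives

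$$
W_1(\hat{\mathbf P}_{t+1},\mathbf P^K_\star)\le\Delta+\mathbf E_{\hat{\mathbf P}_{t+1}}[c-\Delta]+B\sum_k\big|\mathbf E_{\hat{\mathbf P}_{t+1}}[w_k-\theta^k_\star]\big|. \tag{3}
$$

Next let $\chi_k$ be the indicator of $S^k$. For $t\ge\tau$,

$$
\theta^k_t=\mathbf E_{\hat{\mathbf P}_t}[\chi_k],\qquad \theta^k_t(\bar u^k_t-m_k)=\mathbf E_{\hat{\mathbf P}_t}[\chi_k(u)(u-m_k)],
$$

where an empty cluster contributes zero. Moving each $\bar u^k_t$ to $m_k$ and then rebalancing gives

$$
W_1(\hat{\mathbf P}^K_t,\mathbf P^K_\star)\le\sum_k\big\|\mathbf E_{\hat{\mathbf P}_t}[\chi_k(u)(u-m_k)]\big\|+B\sum_k\big|\mathbf E_{\hat{\mathbf P}_t}[\chi_k-\theta^k_\star]\big|. \tag{4}
$$

Take $h_1,\dots,h_N$ to be the functions

$$
c-\Delta,\qquad B(w_k-\theta^k_\star),\qquad B(\chi_k-\theta^k_\star),\qquad \|e_i\|\,\chi_k(u)(u-m_k)_i\qquad(k\le K,\ i\le d).
$$

Each has mean zero under $\mathbf P$. The growth bound follows from $0\le c(u)\le\|u\|+B$ and the equivalence of norms. Finally, add (3) and (4), and use the triangle inequality for $W_1$ together with $\|y\|\le\sum_i\|e_i\||y_i|$. ∎

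**Proof of Lemma 3.** Choose $r\ge2$ so large that $r'=r/(r-1)<\alpha$. Let $\xi=A(1+\|u\|)$ and $b=\mathbf E_{\mathbf P}[\xi^2\exp(\xi^{r'})]$, which is finite by Assumption 2. For real $\mu$, the inequalities $e^y\le1+y+y^2e^{|y|}$ and $|\mu|\xi\le|\mu|^r+\xi^{r'}$ give

$$
\mathbf E_{\mathbf P}[e^{\mu h}]\le1+b\mu^2e^{|\mu|^r}\le\exp(b\mu^2+|\mu|^r).
$$

For $1\le s\le T$, set $\mu_s=\sqrt{\ell/T}\,(T/s)^{1/r}$. Since $r\ge2$ and $\ell\le T$, both $s\mu_s^2$ and $s\mu_s^r$ are at most $\ell$. By independence and $e^{|y|}\le e^y+e^{-y}$,

$$
\mathbf E[e^{\mu_s|Y_s|}]\le2e^{(b+1)\ell}.
$$

Let $a=\sum_{s=1}^T1/(s\mu_s)$. Since $\sum_{s\le T}s^{1/r-1}\le rT^{1/r}$, we have $a\le r\sqrt{T/\ell}$. Jensen's inequality with weights $1/(as\mu_s)$ yields

$$
\mathbf E\exp\Big(\frac1a\sum_{s=1}^T\frac{|Y_s|}{s}\Big)\le\sum_{s=1}^T\frac{\mathbf E[e^{\mu_s|Y_s|}]}{as\mu_s}\le2e^{(b+1)\ell}.
$$

By Markov's inequality, $\sum_{s\le T}|Y_s|/s\le a(b+2)\ell\le r(b+2)\sqrt{\ell T}$ with probability at least $1-2e^{-\ell}$. ∎

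**Proof of Theorem 1.** For every $x\in\mathcal X$, the $\delta$-optimality of $x^K_t$ and two applications of Lemma 1 give

$$
\begin{aligned}
F_{t+1}(x^K_t)-F_{t+1}(x)&\le\big(F_{t+1}-F^K_t\big)(x^K_t)+\big(F^K_t-F_{t+1}\big)(x)+\delta\\
&\le2LW_1(\hat{\mathbf P}_{t+1},\hat{\mathbf P}^K_t)+L|\varepsilon_{t+1}-\varepsilon_t|+\delta .
\end{aligned}
$$

Define two finite quantities, both fixed at time $\tau$:

$$
D=\sum_{t<\tau}W_1(\hat{\mathbf P}_{t+1},\hat{\mathbf P}^K_t),\qquad G=A\sum_{i\le n_\tau}(1+\|\hat u^i\|).
$$

Take the supremum over $x$, sum over $t<T$, and apply Lemma 2. For $T>\tau$, this gives

$$
T\,R(T,K)\le T(2L\Delta+\delta)+LV_T+2LD+4L\sum_{t=\tau}^TZ_t. \tag{5}
$$

Let $Y^j_s=\sum_{i=1}^sh_j(\hat u^{n_\tau+i})$. Then $|\mathbf E_{\hat{\mathbf P}_{\tau+s}}[h_j]|\le(G+|Y^j_s|)/(n_\tau+s)$ for $s\ge0$. The functions $h_j$ are fixed at time $\tau$, so Lemma 3 applies to each $Y^j$. By a union bound, with probability at least $1-2Ne^{-\ell}$,

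$$
\sum_{t=\tau}^TZ_t\le NG(2+\log T)+NC_0\sqrt{\ell T}.
$$

Choose $T_0>\tau$ so that $2D+4NG(2+\log T)\le\sqrt T$ for all $T\ge T_0$. Since $\ell\ge1$, substitution in (5) proves (2) with $C=1+4NC_0$. ∎

**Proof of Corollary 1.** Let $\gamma=\min(p/d,1/2)$. Since $\beta_T\to0$, all large $T$ satisfy $T\ge T_0$, $\beta_T\le1/(2N)$ and $2Ne^{-T}\le\beta_1$. Apply Theorem 1 with $\ell=\min\{\log(2N/\beta_T),T\}$. The probability of success is at least

$$
1-\max\{\beta_T,\beta_1\}\ge\prod_{t=1}^T(1-\beta_t)^4.
$$

Because $\ell\le T$,

$$
\sqrt{\ell/T}\le(\ell/T)^\gamma\le\big(2\log(\beta_T^{-1})/T\big)^\gamma.
$$

For nonincreasing radii, $V_T/T\le\varepsilon_0/T\le\varepsilon_0\sqrt{\ell/T}$. Thus (2) implies (1). ∎

**Remark on the radii.** If "shrinking" is not meant to imply monotonicity, use $V_T\le2\sum_{t\le T}\varepsilon_t$ instead. The proof in [WS] takes the average radius to be $O((\log(\beta_T^{-1})/T)^\gamma)$, and under that condition (2) again implies (1).

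**Remark on conditioning.** The bound (1) also holds unconditionally, with nonrandom constants. Let $M_T=\min\{T,\log\beta_T^{-1}\}$, which tends to infinity, and take $\ell=\sqrt{M_T}$. Both $C$ and $T_0$ are finite for almost every history. Hence, with unconditional probability tending to one, $T\ge T_0$, $C^2\le\sqrt{M_T}$, and (2) holds. On this event,

$$
C\sqrt{\ell/T}\le\sqrt{M_T/T}\le\big(\log(\beta_T^{-1})/T\big)^\gamma.
$$

For all large $T$, the probability of the event exceeds $1-\beta_1$, and therefore exceeds $\prod_{t=1}^T(1-\beta_t)^4$.
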